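# Optimal Regret with a Diffusion Prior: A Threshold in the Latent Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual bandit with $K$ actions and a prior of entropy $H$, exact Thompson sampling has regret $O(\sqrt{KHn})$ in $n$ rounds. We determine how much of this guarantee survives when the prior on $\mathbb R^d$ is available only through a diffusion model. In high dimensions, the answer is governed by the number of bits $D$ in a latent variable of the model. If $D\lesssim dH$, then for every forward process fixed in advance, Gaussian or not, every agent that makes subexponentially many queries to the exact reverse process has regret $\Omega(K^{1/2}H^{1/4}n^{3/4})$ on some problem. Ordinary Gaussian diffusion attains this rate with $D=\tilde O(d)$. At $D=\tilde O(dH)$, an explicit forward process and an agent with polynomially many queries attain $O(\sqrt{KHn})$. Thus no change of the sampler or of the noise improves on Gaussian diffusion until the latent variable is about $H$ times larger, and then the regret of exact Thompson sampling is recovered.

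## 1 Introduction

In a *contextual bandit*, an agent repeatedly sees a set of actions described by feature vectors, picks one, and receives a noisy reward. The rewards depend on an unknown parameter $\theta_*\in\mathbb R^d$. Without prior knowledge, the regret grows with $d$. A good prior removes this dependence. The regret of *Thompson sampling (TS)* is controlled by entropy [25], and with $K$ actions it is $O(\sqrt{KHn})$ for a prior of entropy $H$ [9, 21].

Kveton et al. [17] proposed to represent the prior by a *diffusion model*. They designed an approximate posterior sampler and observed that it lowers the regret of TS. They left the regret analysis open, suggested entropy bounds as a starting point, and identified two sources of error: the learned reverse process and the posterior approximation. Accurate posterior sampling with a diffusion prior is hard in general [4, 10, 20], but low regret does not require accurate samples. This leaves two questions. What regret can be achieved with a diffusion prior? Would a different kind of diffusion model achieve less?

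We answer both for exact reverse processes. Our first contribution is a lower bound that holds for all forward processes at once (Theorem 4). We assume only that the forward process is chosen before the problem and that its latent variables have at most $dH/300$ bits. Then an agent with $e^{H/128}$ queries and unlimited computation has regret $\Omega(K^{1/2}H^{1/4}n^{3/4})$ in high dimensions. So the second error above cannot be removed by a better sampler, even when the first is zero. No complexity assumption is needed.

Our second contribution is to show that this rate is tight in $K$, $H$, and $n$ (Theorem 2). It is attained with ordinary Gaussian diffusion, by a short combination of known online learning techniques.

Our last contribution is to show that the restriction on the latent size is tight up to a logarithmic factor (Theorem 3). We compress the entire history online into $O(H+\log n)$ linear pseudo-observations. A diffusion model whose latent variable carries that many measurements then achieves the regret of exact TS. Both upper bounds hold for adversarial contexts and for generalized linear models (GLMs).

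## 2 Setting

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The Euclidean norm is $\|\cdot\|$ and logarithms are natural. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. We often use the following form of the Cauchy–Schwarz inequality. For distributions $P\ll Q$ and any event $E$,

$$P(E)\le\sqrt{(1+\chi^2(P\,\|\,Q))\,Q(E)}. \tag{1}$$

### 2.1 Contextual Bandit

The parameter $\theta_*$ lies in a set $\Theta\subset\mathbb R^d$. In round $k\in[n]$, the agent sees features $\phi_{k,1},\dots,\phi_{k,K}\in\mathbb R^d$, where $K\ge2$. They may depend on the past arbitrarily. The agent takes action $a_k$, with feature $\phi_k=\phi_{k,a_k}$, and observes

$$y_k=g(\phi_k^\top\theta_*)+\varepsilon_k .$$

The noise $\varepsilon_k$ is conditionally zero-mean and $1$-sub-Gaussian. The known *mean function* $g$ is non-decreasing and $1$-Lipschitz. The model is *linear* when $g$ is the identity.

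**Assumption 1.** *Every feature $\phi$ and every $\theta\in\Theta$ satisfy $|\phi^\top\theta|\le1$, $\|\phi\|\le B$, and $\|\theta\|\le B$, for a known $B\ge1$.*

The bound $B$ does not enter our regret bounds. The *regret* is

$$R(n;\theta_*)=\sum_{k=1}^n\mathbb E\Big[\max_{a\in[K]}g(\phi_{k,a}^\top\theta_*)-g(\phi_k^\top\theta_*)\Big].$$

### 2.2 Prior

The *prior* $p$ is a distribution on $\Theta$. The *Bayes regret* is the mean of $R(n;\theta_*)$ over $\theta_*\sim p$. Our upper bounds hold for each fixed $\theta_*$ near which the prior has enough mass.

**Assumption 2.** *For a known $H\in[1,n]$, we have $p(\{\theta:\|\theta-\theta_*\|\le1/(Bn)\})\ge e^{-H}$.*

If $p$ is uniform on at most $e^H$ points, each of them satisfies the assumption. If $\Theta$ is covered by $e^{H_0}$ sets of diameter $1/(Bn)$, then $\theta_*\sim p$ satisfies the mass condition for $H=H_0+\log n$ with probability at least $1-1/n$. The assumption does not require that $\theta_*$ is drawn from $p$, so the prior may be misspecified.

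## 3 Diffusion Models

**Forward process.** A forward process corrupts a clean sample $\theta$ into latent variables $S_1,\dots,S_T$. Each stage $t$ and latent value $s$ define a likelihood $w(\theta)=q(S_t=s\mid\theta)$. The agent names a pair $(t,s)$ by a bit string, in some fixed encoding. The only property that we use in the lower bound is the length of this string.

**Definition 1.** *A forward process of latent size $D$ is a set $\mathcal W$ of at most $2^D$ measurable functions $w:\mathbb R^d\to[0,\infty)$. It may depend on $d,K,H,n,B$, but not otherwise on the prior or on the contexts.*

**Reverse process.** An exact reverse process started at $S_t=s$ outputs a sample from

$$p_w(\mathrm d\theta)\propto w(\theta)\,p(\mathrm d\theta).$$

In a *query*, the agent chooses any $w\in\mathcal W$ and receives an independent sample from $p_w$, or a failure symbol if $p_w$ is undefined. The agent has no other access to $p$. One query also simulates an exact step from $S_t$ to $S_{t-1}$. The average of $N$ queries evaluates the *denoiser* $\mathbb E[\theta\mid S_t=s]$ with root mean squared error at most $B/\sqrt N$.

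**Examples.** In *Gaussian diffusion* [12], $S_t\mid\theta\sim\mathcal N(\sqrt{\bar\alpha_t}\,\theta,(1-\bar\alpha_t)I_d)$. Therefore,

$$w(\theta)\propto\exp\big[\psi^\top\theta-\tau\|\theta\|^2/2\big],\qquad \psi=\frac{\sqrt{\bar\alpha_t}\,s}{1-\bar\alpha_t},\qquad\tau=\frac{\bar\alpha_t}{1-\bar\alpha_t}. \tag{2}$$

The latent variable consists of $d$ numbers. The same is true for non-Gaussian noise, blurring, masking, autoregressive prefixes, and diffusion after any fixed encoder that does not increase the dimension.

In *measurement diffusion* with $r$ rows, every latent variable of a Gaussian diffusion is extended by $(W,W\theta+\varepsilon)$, where $W\in\mathbb R^{r\times d}$ and $\varepsilon\in\mathbb R^r$ have standard Gaussian entries. We take $\bar\alpha_T=0$. The likelihoods in the last stage are then

$$w(\theta)\propto\exp\big[-\|W\theta-s\|^2/2\big],\qquad W\in\mathbb R^{r\times d},\quad s\in\mathbb R^r. \tag{3}$$

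## 4 Upper Bounds

Section 4.1 reduces regret to prediction error. Sections 4.2 and 4.3 bound this error for the likelihoods in (2) and (3).

### 4.1 From Prediction to Regret

Both agents follow Algorithm 1, which selects actions by inverse gap weighting [1, 8]. They differ in the last step.

> **Algorithm 1.** Input: a parameter $\gamma>0$ and an initial likelihood $w_1$. In round $k=1,\dots,n$:
>
> 1. Observe the features. Let $\hat\theta_k$ be the average of $Kn^2$ samples from $p_{w_k}$.
> 2. Let $\hat f_a=g(\phi_{k,a}^\top\hat\theta_k)$ and $\hat a\in\arg\max_a\hat f_a$.
> 3. Take each action $a\ne\hat a$ with probability $1/(K+\gamma(\hat f_{\hat a}-\hat f_a))$, and take $\hat a$ otherwise.
> 4. Compute the residual $r_k=y_k-\hat f_{a_k}$ and update $w_k$ to $w_{k+1}$.

Let $\bar\theta_k$ be the mean of $p_{w_k}$. Under Assumption 1, conditioned on the past and the current features,

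$$\mathbb E\Big[\max_a|\phi_{k,a}^\top(\hat\theta_k-\bar\theta_k)|\Big]\le\sqrt{K/(Kn^2)}=1/n. \tag{4}$$

We use only (4) and that $\hat\theta_k$ lies in the convex hull of $\Theta$. Hence one evaluation of an exact denoiser can replace step 1. The *prediction error* is $e_k=g(\phi_k^\top\theta_*)-g(\phi_k^\top\hat\theta_k)\in[-2,2]$, and $r_k=e_k+\varepsilon_k$.

**Lemma 1** (see [8]). *Algorithm 1 satisfies $R(n;\theta_*)\le3Kn/\gamma+(\gamma/2)\,\mathbb E\big[\sum_{k=1}^ne_k^2\big]$.*

*Proof.* A short proof is included in Appendix A.1. ∎

### 4.2 Gaussian Diffusion

Assume that the last stage is noisy enough that $\tau\le1/B^2$. The agent uses (2) in this stage with

$$\psi_1=0,\qquad\psi_{k+1}=\psi_k+\eta\,r_k\phi_k,\qquad\eta=\sqrt{H/n}. \tag{5}$$

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with update (5) and $\gamma=K^{1/2}(n/H)^{1/4}$ has regret*

$$R(n;\theta_*)\le C\,K^{1/2}H^{1/4}n^{3/4}.$$

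*It makes $Kn^3$ queries, and latent size $D\le Cd\log(BdKn)$ suffices.*

*Proof.* The denoiser is the gradient of a log-partition function, so (5) is mirror descent. The details are in Appendix A.2. ∎

### 4.3 Measurement Diffusion

Update (5) ignores the curvature of the log-likelihood, which forces a small step size. The exact curvature is a $d\times d$ matrix. We replace it by a random sketch with about $H$ rows.

Suppose that the slope of $g$ on $[-1,1]$ is at least $\mu>0$. In linear models, $\mu=1$. Let

$$J=\lceil4H+4\log n\rceil,\qquad\eta=10^{-4}\mu,\qquad u_k(\theta)=\phi_k^\top(\theta-\hat\theta_k).$$

The agent maintains affine functions $L_k:\mathbb R^d\to\mathbb R$ and $U_k:\mathbb R^d\to\mathbb R^{8J}$, with $L_1=0$ and $U_1=0$. At the end of round $k$, it draws $b_k$ uniformly from $\{\pm(8J)^{-1/2}\}^{8J}$. The functions and the likelihood are

$$L_{k+1}=L_k+\eta\,r_ku_k,\qquad U_{k+1}=U_k+10\eta\,u_kb_k,\qquad w_k=\exp\Big[-\frac{(L_k-J)^2}{2J}-\|U_k\|^2\Big]. \tag{6}$$

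Since $L_k$ and $U_k$ are affine, $w_k$ has the form (3) with $8J+1$ rows.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 with update (6) and $\gamma=\mu\sqrt{Kn/J}$ has regret*

$$R(n;\theta_*)\le C\mu^{-1}\sqrt{K(H+\log n)\,n}.$$

*It makes $Kn^3$ queries, and latent size $D\le Cd(H+\log n)\log(BdKn)$ suffices.*

*Proof.* Appendix A.3 views $w_k$ as the derivative of a bounded potential. The prior average of this potential is nearly a supermartingale and starts below $e^{-J/2}$. A large cumulative error would raise the potential to about $e^{-J/4}$ near $\theta_*$. By Assumption 2, this is unlikely. ∎

The sketch need not be accurate on the whole support of $p$, which may have full dimension. Because the potential is bounded, parameters that the sketch fails to penalize cannot dominate it.

## 5 Lower Bound

### 5.1 Main Result

**Theorem 4.** *There are universal constants $c,C>0$ such that the following holds. Let $K\ge2$, $d\ge9K$, and $C\log d\le H\le d$. Fix any forward process of latent size $D\le dH/300$ and any agent that makes at most $e^{H/128}$ queries. Then there is a linear bandit with standard Gaussian noise, i.i.d. contexts, and a prior that is uniform on at most $e^H$ points, which satisfies Assumption 1 with $B=13d$, and in which the Bayes regret is at least*

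$$c\,\min\big\{n,\ \sqrt{dn/K},\ K^{1/2}H^{1/4}n^{3/4}\big\}.$$

*The agent may know the context distribution and use unlimited computation.*

*Proof.* The proof is in Appendix A.4, and we outline it next. ∎

### 5.2 Key Idea in Theorem 4

Half of the prior consists of points $(z,Az+v)$. Here $A$ is a large random matrix, $z$ is a Gaussian vector, and $v$ lists the mean rewards, each equal to $0$ or to a small $\Delta$. The features subtract $Az$ and read one entry of $v$. The other half consists of *decoys*, in which $v$ is blurred by bounded noise of constant size.

The agent knows $A$, but one query can carry only $D$ bits of this knowledge. We show that such a query cannot prefer a point to almost all of its blurred copies. For a fixed $w$ and $z$, a strong preference has probability $e^{-\Omega(H)}$ over $A$. The bound multiplies over $\Omega(d)$ linearly independent vectors $z$. The resulting probability $e^{-\Omega(dH)}$ survives a union bound over $\mathcal W$, and this is where the threshold comes from.

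So the queries effectively see $\theta_*$ only after blurring. The rewards carry about $n\Delta^4/K^2$ nats of information about a blurred copy. While this is much less than $H$, no query is likely to return $\theta_*$, and the prior does not help. Solving for $\Delta$ gives the regret $n\Delta\approx K^{1/2}H^{1/4}n^{3/4}$.

### 5.3 Threshold in the Latent Size

Consider linear bandits with standard Gaussian noise, $B=13d$, and priors that are uniform on at most $e^H$ points. Let $R^*(D)$ be the smallest worst-case Bayes regret over all forward processes of latent size $D$ and all agents with at most $Q$ queries.

**Corollary 5.** *Let $C\log(dn)\le H\le n/K^2$, $d\ge K^2\sqrt{Hn}$, and $Kn^3\le Q\le e^{H/128}$. Then*

$$R^*(D)=\begin{cases}\Theta\big(K^{1/2}H^{1/4}n^{3/4}\big)&\text{if }\ Cd\log(dn)\le D\le dH/300,\\[2pt] O\big(\sqrt{KHn}\big)&\text{if }\ D\ge CdH\log(dn).\end{cases}$$

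*Proof.* The conditions imply those of Theorem 4 and make its last term the smallest. Every point of the prior satisfies Assumption 2, so Theorems 2 and 3 give the upper bounds. ∎

For constant $K$, Theorem 4 is tight up to logarithmic factors in lower dimensions too, because regret $\tilde O(\sqrt{dn})$ is possible without a prior [8]. In the worst case, an ordinary diffusion prior therefore helps only for horizons up to about $d^2/H$.

TS with any approximate posterior sampler is an agent in the sense of Theorem 4. Samplers that call a denoiser, such as that of [17], are covered when the input of the network has at most $dH/300$ bits. By averaging queries, the lower bound applies to $e^{H/256}$ calls of a denoiser whose root mean squared error is at most $Be^{-H/512}$ at every input.

## 6 Related Work

The closest work is that of Kveton et al. [17], who prove that their sampler is asymptotically consistent but do not bound its regret. Hsieh et al. [13] introduced diffusion priors in multi-armed bandits. Aouali [3] bounds the regret for linear diffusion models, which are Gaussian. The entropy bounds in [9, 21, 25] require exact posterior samples.

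Gupta et al. [10] prove that posterior sampling from approximate scores is hard if one-way functions exist. Bruna and Han [4] and Moitra et al. [20] give conditional hardness results for quadratic tilts with exact scores. Efficient samplers exist for special priors, such as sparse ones [18]. Xun and Price [27] use random codebooks to prove query lower bounds for unconditional sampling, and our prior is also a random codebook. All of these works study sampling with Gaussian diffusion. Theorem 4 is unconditional, covers all forward processes, and gives a tight rate for a task that is easier than posterior sampling. It is similar in spirit to the oracle lower bounds of Hazan and Koren [11]. The shape $(z,Az+v)$ is borrowed from learning with errors [24], and the incompressibility of random linear constraints also drives memory lower bounds [6, 23].

Theorem 2 combines inverse gap weighting [1, 8], exponential weights on linearized losses [15, 26], and residual updates for GLMs [14]. That a Gaussian diffusion model gives access to linear tilts was observed in [20]. The exponent $3/4$ appears in [1, 8] for norm-bounded linear models, where it is a statistical limit. In our setting, $\sqrt n$ regret is statistically possible.

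Theorem 3 uses potential-based forecasting [5], a second-order correction centered at the learner's own predictions [16], and the sign sketch of [2]. Sketched curvature was used offline in [22] and online in [19]. The online guarantees there depend on the spectrum of the data, while ours depends on the prior mass near $\theta_*$. Diffusion networks that receive a measurement matrix were trained in [7] for a different purpose.

## 7 Conclusions

We characterize the regret that can be attained with a diffusion prior in high-dimensional contextual bandits. Below latent size $dH$, Gaussian diffusion is optimal among all forward processes and the regret scales as $n^{3/4}$. A logarithmic factor above it, the regret scales as $\sqrt n$. The results have two main limitations.

**Exact reverse process.** We assume exact conditional samples at every latent value. This strengthens the lower bound, but it is a real requirement in the upper bounds. A small average training loss does not imply it, and measurement diffusion can be harder to learn than Gaussian diffusion [10]. We do not optimize constants or evaluate the agents empirically.

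**Scope of the lower bound.** Theorem 4 is a worst-case statement about query access. It does not cover forward processes that are fitted to the prior or to the contexts, and it does not preclude gains on benign problems such as those in [17].

**Future work.** It remains to close the logarithmic gap in the threshold, and to find the latent size needed for accurate posterior sampling, which may exceed that needed for low regret.

## A Proofs and Supporting Lemmas

In Appendices A.2 and A.3, the queries have real parameters. Lemma 9 converts them to the stated latent sizes.

### A.1 Proof of Lemma 1

Fix a round and $\hat\theta_k$. Let $f_a$ be the mean reward of action $a$, $P_a$ its probability, and $*$ an optimal action. Let $\delta_a=f_a-\hat f_a$ and $\hat\Delta_a=\hat f_{\hat a}-\hat f_a$. Then

$$\sum_aP_a(f_*-f_a)=\sum_aP_a\hat\Delta_a-\sum_aP_a\delta_a+(\delta_*-\hat\Delta_*).$$

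The first term is at most $K/\gamma$. By the AM–GM inequality, the second is at most $1/\gamma+(\gamma/4)\sum_aP_a\delta_a^2$. Since $P_{\hat a}\ge1/K$, every action satisfies $1/P_a\le K+\gamma\hat\Delta_a$. Therefore,

$$\delta_*-\hat\Delta_*\le\frac\gamma4P_*\delta_*^2+\frac1{\gamma P_*}-\hat\Delta_*\le\frac\gamma4P_*\delta_*^2+\frac K\gamma .$$

The total is at most $3K/\gamma+(\gamma/2)\sum_aP_a\delta_a^2$. Take expectations and sum over the rounds. ∎

### A.2 Proof of Theorem 2

Let $\Psi(\psi)=\log\int\exp[\psi^\top\theta-\tau\|\theta\|^2/2]\,p(\mathrm d\theta)$. Then $\Psi(0)\le0$ and $\nabla\Psi(\psi_k)=\bar\theta_k$. Since $\phi_k^\top\theta\in[-1,1]$ under $p_{w_k}$, Hoeffding's lemma gives

$$\Psi(\psi_{k+1})\le\Psi(\psi_k)+\eta r_k\phi_k^\top\bar\theta_k+\eta^2r_k^2/2 .$$

Let $\theta_\circ$ be the mean of $p$ conditioned on the ball in Assumption 2. Restricting the integral to this ball and applying Jensen's inequality gives $\Psi(\psi)\ge\psi^\top\theta_\circ-H-1/2$. We use this at $\psi_{n+1}$ and obtain

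$$\sum_kr_k\phi_k^\top(\theta_\circ-\bar\theta_k)\le\frac{H+1/2}\eta+\frac\eta2\sum_kr_k^2 .$$

Now take expectations. On the left, $r_k$ can be replaced by $e_k$. Since $g$ is non-decreasing and $1$-Lipschitz, $e_k\phi_k^\top(\theta_*-\hat\theta_k)\ge e_k^2$. Together with $|\phi_k^\top(\theta_\circ-\theta_*)|\le1/n$ and (4), this shows that the $k$-th term has expectation at least $\mathbb E[e_k^2]-4/n$. On the right, $\mathbb E[r_k^2]\le\mathbb E[e_k^2]+1$. Since $\eta\le1$,

$$\mathbb E\Big[\sum_ke_k^2\Big]\le2\Big(\frac{H+1/2}\eta+\frac{\eta n}2+4\Big)\le12\sqrt{Hn}.$$

Lemma 1 yields $R(n;\theta_*)\le9K^{1/2}H^{1/4}n^{3/4}$. ∎

### A.3 Proof of Theorem 3

Let $F$ be the distribution function of $\mathcal N(J,J)$. Define the following functions of $\theta\in\Theta$:

$$\Phi_k=F(L_k)\,e^{-\|U_k\|^2},\qquad\dot\Phi_k=F'(L_k)\,e^{-\|U_k\|^2}=w_k/\sqrt{2\pi J}.$$

Recall that $|e_k|\le2$ and $|u_k|\le2$. The proof has three steps.

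**Step 1: One round at a fixed $\theta$.** Let $\mathbb E_k$ denote the expectation over $\varepsilon_k$ and $b_k$, given everything before them. We claim that

$$\mathbb E_k[\Phi_{k+1}]\le\Phi_k+\eta e_ku_k\dot\Phi_k+3e^{-J},\qquad\dot\Phi_k\le3\Phi_k+e^{-J}. \tag{7}$$

Let $\rho(L)=F'(L)/F(L)$. Since $F$ is log-concave, $F(L+x)\le F(L)e^{\rho(L)x}$ for all $x$. The ratio of the standard normal density to its distribution function at $t$ is at most $1+(-t)_+$. Hence $\rho(L)\le J^{-1/2}+2\le3$ for $L\ge-J$.

Suppose first that $L_k\ge-J$ and $\|U_k\|^2\le2J$. Let $x=\rho(L_k)\eta e_ku_k$, so that $x^2\le36\eta^2u_k^2$. By sub-Gaussianity of the noise,

$$\mathbb E_k[F(L_{k+1})]\le F(L_k)\exp[x+4.5\,\eta^2u_k^2].$$

Since $\|b_k\|=1$ and its entries are independent signs scaled by $(8J)^{-1/2}$,

$$\mathbb E_k\big[e^{-\|U_{k+1}\|^2}\big]\le\exp\Big[-\|U_k\|^2-100\eta^2u_k^2+\frac{200\eta^2u_k^2\|U_k\|^2}{8J}\Big]\le\exp\big[-\|U_k\|^2-50\eta^2u_k^2\big].$$

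The two factors are conditionally independent. Thus $\mathbb E_k[\Phi_{k+1}]\le\Phi_ke^{x-x^2}\le\Phi_k(1+x)$, where we use $|x|\le1/2$. Since $\dot\Phi_k=\rho(L_k)\Phi_k$, both claims in (7) follow.

Otherwise, $L_k<-J$ or $\|U_k\|^2>2J$. In both cases $\dot\Phi_k\le e^{-2J}$, so it suffices to show $\mathbb E_k[\Phi_{k+1}]\le2e^{-J}$. If $L_k<-J$, then

$$\mathbb E_k[\Phi_{k+1}]\le\mathbb E_k[F(-J+\eta r_ku_k)]\le F(-J)\,e^{12\eta+18\eta^2}\le2e^{-2J}.$$

If $\|U_k\|^2>2J$, then $\|U_{k+1}\|^2\ge\|U_k\|^2/2-400\eta^2$, and so $\Phi_{k+1}\le2e^{-J}$. This proves (7).

**Step 2: The prior average stays small.** Let $Z_k=\int\Phi_k\,\mathrm dp$. Since $\dot\Phi_k\propto w_k$,

$$\int u_k\dot\Phi_k\,\mathrm dp=\phi_k^\top(\bar\theta_k-\hat\theta_k)\int\dot\Phi_k\,\mathrm dp .$$

We integrate (7) and apply (4). Given the first $k-1$ rounds, the expectation of $Z_{k+1}$ is at most

$$Z_k+\frac{2\eta}n(3Z_k+e^{-J})+3e^{-J}\le(1+1/n)Z_k+4e^{-J}.$$

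Moreover, $Z_1=F(0)\le e^{-J/2}$ and $n\le e^{J/4}$. Therefore, any stopping round $k_*\le n$ satisfies

$$\mathbb E[Z_{k_*+1}]\le e\,(e^{-J/2}+4ne^{-J})\le14\,e^{-J/2}. \tag{8}$$

**Step 3: A large error makes the average large.** Let $V_k=\sum_{\ell\le k}u_\ell(\theta_*)^2$, $\bar V=4J/(\eta\mu)$, and $E=\{V_n\ge\bar V\}$. Let $k_*$ be the first round with $V_k\ge\bar V$, or $n$ if there is none.

Fix $\theta\in\Theta$ in the ball of Assumption 2. Then $|u_k(\theta)-u_k(\theta_*)|\le1/n$, and so

$$\sum_{k\le k_*}u_k(\theta)^2\le V_{k_*}+4\le\bar V+8\le2\bar V. \tag{9}$$

The slope condition gives $e_ku_k(\theta)\ge\mu\,u_k(\theta_*)^2-2/n$. Hence, on $E$,

$$\eta\sum_{k\le k_*}e_ku_k(\theta)\ge4J-2\eta\ge3J.$$

By (9), the stopped martingale $\eta\sum_{k\le k_*}\varepsilon_ku_k(\theta)$ is sub-Gaussian with variance proxy $2\eta^2\bar V\le J$. So it is below $-2J$ with probability at most $e^{-J}$.

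Similarly, for any $x\in\mathbb R^{8J}$, (9) gives

$$\mathbb E\big[\exp[x^\top U_{k_*+1}(\theta)]\big]\le\exp\Big[\frac{200\eta^2\bar V}{16J}\|x\|^2\Big]=\exp\big[\|x\|^2/200\big].$$

Integrating over $x\sim\mathcal N(0,50I_{8J})$ yields $\mathbb E[\exp[25\|U_{k_*+1}(\theta)\|^2]]\le2^{4J}$. By Markov's inequality, $\|U_{k_*+1}(\theta)\|^2>J/4$ has probability at most $e^{-J}$.

On $E$, and outside of these two events, $L_{k_*+1}(\theta)\ge J$ and $\Phi_{k_*+1}(\theta)\ge e^{-J/4}/2$. We integrate over the ball and get

$$\mathbb E[Z_{k_*+1}]\ge\tfrac12\,e^{-H-J/4}\,\big(\mathbb P(E)-2e^{-J}\big).$$

With (8), this gives $\mathbb P(E)\le2e^{-J}+28e^{H-J/4}\le30/n$. Since $e_k^2\le u_k(\theta_*)^2\le4$,

$$\mathbb E\Big[\sum_ke_k^2\Big]\le\bar V+120\le CJ/\mu^2 .$$

The claim follows from Lemma 1. ∎

### A.4 Proof of Theorem 4

By taking the constant $C$ in the theorem large, we may assume that $H$ and $d\ge H$ exceed any given universal constant. For a small universal constant $c_0\le0.02$, let

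$$G=\Big\lfloor\frac d{9K}\Big\rfloor,\qquad m=KG,\qquad M=\Big\lfloor\frac{e^H}2\Big\rfloor,\qquad\Delta=c_0\min\Big\{1,\ \sqrt{\frac Gn},\ \Big(\frac{K^2H}n\Big)^{1/4}\Big\}.$$

Since $G\ge d/(18K)$, it suffices to prove a lower bound of $n\Delta/40$. The proof has five steps.

**Step 1: A random problem.** Let $A\in\mathbb R^{m\times(d-m)}$ have i.i.d. standard Gaussian entries and rows $A_i$. We write parameters as $\theta=(z,x)\in\mathbb R^{d-m}\times\mathbb R^m$. For $i\in[m]$, let $\varphi_i$ be the vector with $\varphi_i^\top(z,x)=x_i-A_i^\top z$. Split $[m]$ into $G$ groups of size $K$. In each round, a group is drawn uniformly and the features are the $\varphi_i$ in this group.

Let $z\sim\mathcal N(0,I_{d-m})$. Independently, let $v\in\{0,\Delta\}^m$ have i.i.d. entries with $\mathbb P(v_i=\Delta)=1/K$. Given $v$, define the *blur* $\xi$ by

$$\xi_i=(1-v_i)(\zeta_i'-\zeta_i), \tag{10}$$

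where all $\zeta_i,\zeta'_i$ are independent and each is a sum of two independent uniform variables on $[-1/4,1/4]$. A *regular point* is distributed as $(z,Az+v)$, and a *decoy* as $(z,Az+v+\xi)$. We denote the law of a decoy given $A$ by $\nu_A$.

The prior $p$ is uniform on $M$ regular points and $M$ decoys, drawn independently given $A$, and $\Theta$ is its support. Since $v_i+\xi_i\in[-1,1]$, all mean rewards are in $[-1,1]$. By Gaussian concentration, with probability at least $1-e^{-d/2}-e^{H-2d}$, the operator norm of $A$ and the norms of all $2M$ vectors $z$ are at most $3\sqrt d$. Assumption 1 then holds with $B=13d$.

With probability $1/2$, $\theta_*\sim p$ is a regular point. We condition on this. By symmetry, we may take $\theta_*=(z_*,Az_*+v_*)$ to be the first regular point. The sum of the gaps of the chosen actions then lies in $[0,n\Delta]$.

We compare the real run of the agent to an *ideal run*. There, the rewards still come from $\theta_*$, but queries are answered using the uniform distribution $p^-$ on the other $2M-1$ points.

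**Step 2: The ideal run has high regret.** At any moment of the ideal run, let $\mathcal F$ consist of $A$, $p^-$, the random seed of the agent, and everything that it has observed. The rewards depend on $\theta_*$ only through $v_*$, and each depends on one entry. Therefore, given $\mathcal F$, the vector $z_*$ is standard Gaussian and independent of $v_*$, and the entries of $v_*$ are independent.

Let $\pi_{k,i}$ be the conditional probability of $v_{*,i}=\Delta$ after $k-1$ rewards, and let

$$X_k=\sum_{i=1}^m(\pi_{k,i}-1/K)^2 .$$

Each $\pi_{k,i}$ is a martingale in $k$. So $X_k$ is a submartingale with $X_1=0$. Let $i_k$ be the entry chosen in round $k$, and abbreviate $\pi=\pi_{k,i_k}$, $P_0=\mathcal N(0,1)$, and $P_1=\mathcal N(\Delta,1)$. By Bayes' rule and convexity of $\chi^2$, the conditional variance of the updated posterior is

$$\pi^2\chi^2\big(P_1\,\|\,\pi P_1+(1-\pi)P_0\big)\le\pi^2(e^{\Delta^2}-1)\le4\Delta^2\big(K^{-2}+(\pi-1/K)^2\big).$$

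The group is uniform and independent of the past, so $\mathbb E[(\pi_{k,i_k}-1/K)^2]\le\mathbb E[X_k]/G$. Hence $\mathbb E[X_{k+1}]\le(1+4\Delta^2/G)\,\mathbb E[X_k]+4\Delta^2/K^2$. Since $n\Delta^2/G\le c_0^2$,

$$\mathbb E[X_k]\le7n\Delta^2/K^2\qquad\text{for all }k\le n+1. \tag{11}$$

The chosen action has expected reward

$$\Delta\,\mathbb E[\pi_{k,i_k}]\le\Delta\big(1/K+\sqrt{\mathbb E[X_k]/G}\big)\le\Delta(1+\sqrt7c_0)/2\le0.53\Delta.$$

The best action has expected reward $\Delta(1-(1-1/K)^K)\ge0.63\Delta$. So the expected regret of the ideal run is at least $0.1\,n\Delta$.

**Step 3: Three likely events.** For each $w\in\mathcal W$, choose a quantile $\lambda_w\ge0$, depending on $A$, with

$$\nu_A(w>\lambda_w)\le e^{-H/2}\le\nu_A(w\ge\lambda_w).$$

Let $E_1$ be the event that, for every $w\in\mathcal W$, at least $e^{H/2}/6$ decoys satisfy $w\ge\lambda_w$. Since $M\ge e^H/3$, Chernoff's bound gives $\mathbb P(E_1^c)\le2^D\exp[-e^{H/2}/24]$. This is at most $0.01$ because $D\le d^2$ and $H\ge C\log d$.

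For $w\in\mathcal W$ and $v\in\{0,\Delta\}^m$, define the *rank* of a point among its blurred copies as

$$\mathrm{rk}_{w,v}(z,x)=\mathbb P_\xi\big(w(z,x+\xi)\ge w(z,x)\big),$$

where $\xi$ follows (10). Let $\beta=e^{-H/16}$. Let $E_2$ be the event, determined by $A$, that

$$\mathbb P_z\big(\mathrm{rk}_{w,v}(z,Az+v)\le\beta\big)\le2e^{-H/64}\qquad\text{for all }w\text{ and }v. \tag{12}$$

By Lemma 7, $\mathbb P(E_2^c)\le0.01$.

Let $C_1$ be the constant in Lemma 8, and let $E_3$ be the event that $2C_1\Delta^2X_k\le H/4$ for all $k\le n+1$. By Doob's inequality, (11), and $n\Delta^4/K^2\le c_0^4H$, we have $\mathbb P(E_3^c)\le56C_1c_0^4$. We choose $c_0$ so that this is at most $0.01$.

**Step 4: A query gives little weight to $\theta_*$.** Consider a query $w$ in round $k$ of the ideal run, and condition on $\mathcal F$ at this moment. Suppose that $E_1$ and $E_2$ hold and that $2C_1\Delta^2X_k\le H/4$. The query and these conditions are determined by $\mathcal F$.

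Let $\tilde\theta=\theta_*+(0,\xi)$, where $\xi$ is a fresh blur given $v_*$. Let $f_0$ and $f_\Delta$ be the densities of $v_i+\xi_i$ given $v_i=0$ and $v_i=\Delta$. Both $\tilde\theta$ and a decoy have the form $(z,Az+y)$, where $z$ is standard Gaussian and $y$ is independent of $z$ with independent entries. The density of $y_i$ is $\pi_{k,i}f_\Delta+(1-\pi_{k,i})f_0$ for $\tilde\theta$. For a decoy, it is $f_\Delta/K+(1-1/K)f_0\ge f_0/2$. By Lemma 8,

$$1+\chi^2\big(\mathrm{law}(\tilde\theta)\,\|\,\nu_A\big)\le\prod_{i=1}^m\Big(1+2(\pi_{k,i}-1/K)^2\chi^2(f_\Delta\,\|\,f_0)\Big)\le e^{2C_1\Delta^2X_k}\le e^{H/4}.$$

Inequality (1) now gives $\mathbb P(w(\tilde\theta)>\lambda_w\mid\mathcal F)\le e^{-H/8}$.

If $w(\theta_*)>\lambda_w$ and $\mathrm{rk}_{w,v_*}(\theta_*)>\beta$, then $w(\tilde\theta)>\lambda_w$ with probability more than $\beta$ over $\xi$. Combining this with (12),

$$\mathbb P(w(\theta_*)>\lambda_w\mid\mathcal F)\le2e^{-H/64}+e^{-H/8}/\beta=2e^{-H/64}+e^{-H/16}.$$

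Let $\omega(w)=w(\theta_*)/\sum_{\theta\in\Theta}w(\theta)$, with $\omega(w)=0$ when $w(\theta_*)=0$. If $w(\theta_*)\le\lambda_w$, then $E_1$ implies $\omega(w)\le6e^{-H/2}$. Therefore, for large $H$,

$$\mathbb E[\omega(w)\mid\mathcal F]\le3e^{-H/64}. \tag{13}$$

**Step 5: Coupling.** In the real run, query $w$ returns $\theta_*$ with probability $\omega(w)$ and is otherwise answered as in the ideal run. So we can execute the ideal run, toss a coin with success probability $\omega(w)$ at each query, and let the real run agree with it until the first success. By Step 3 and (13), the two runs differ with probability at most

$$0.03+3e^{H/128}e^{-H/64}\le0.04 .$$

The norm bounds in Step 1 fail with probability at most $0.01$. Thus the problems that satisfy Assumption 1 contribute at least $(0.1-0.05)\,n\Delta$ to the expected regret of the real run. Removing the conditioning on a regular $\theta_*$ costs a factor of $2$. Some realization of $(A,p)$ therefore satisfies Assumption 1 and has Bayes regret at least $n\Delta/40$. ∎

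### A.5 Supporting Lemmas

The first lemma says that a widely spread Gaussian point is rarely a sharp local maximum of a fixed function.

**Lemma 6.** *Let $h:\mathbb R^m\to\mathbb R$ be measurable. Let $\zeta,\zeta'$ be i.i.d. random vectors with $\|\zeta\|^2\le m$, and let $\mathrm{rk}(x)=\mathbb P(h(x+\zeta'-\zeta)\ge h(x))$. If $X\sim\mathcal N(x_0,\sigma^2I_m)$ with $\sigma^2\ge m$, then $\mathbb P(\mathrm{rk}(X)\le\beta)\le5\sqrt\beta$ for all $x_0$ and $\beta>0$.*

*Proof.* Let $\kappa(y,\zeta)=\mathbb P_{\zeta'}(h(y+\zeta')\ge h(y+\zeta))$. For fixed $y$, this is a p-value of $h(y+\zeta)$. So $\mathbb P_\zeta(\kappa(y,\zeta)\le2\beta)\le2\beta$. Take $X$ independent of $\zeta$. Then $\mathbb P(\kappa(X,\zeta)\le2\beta)\le2\beta$.

The likelihood ratio of $(X-\zeta,\zeta)$ with respect to $(X,\zeta)$ has second moment $\mathbb E[e^{\|\zeta\|^2/\sigma^2}]\le e$. By (1),

$$\mathbb P(\kappa(X-\zeta,\zeta)\le2\beta)\le\sqrt{2e\beta}.$$

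Finally, $\mathrm{rk}(x)=\mathbb E_\zeta[\kappa(x-\zeta,\zeta)]$. If $\mathrm{rk}(x)\le\beta$, Markov's inequality gives $\kappa(x-\zeta,\zeta)\le2\beta$ with probability at least $1/2$. Hence $\mathbb P(\mathrm{rk}(X)\le\beta)\le2\sqrt{2e\beta}\le5\sqrt\beta$. ∎

**Lemma 7.** *In the setting of Appendix A.4, inequality (12) holds with probability at least $0.99$ over $A$.*

*Proof.* Fix $w$ and $v$. Call $z$ *exposed* if $\mathrm{rk}_{w,v}(z,Az+v)\le\beta$, and let $Y(A)$ be the probability that a standard Gaussian $z$ is exposed.

Let $\ell=\lceil(d-m)/2\rceil\ge4d/9$. Draw standard Gaussian vectors $z_1,\dots,z_\ell$, independently of each other and of $A$. Let $\sigma_j$ be the distance of $z_j$ from the span of $z_1,\dots,z_{j-1}$. Let $E$ be the event that every $z_j$ is exposed and has $\sigma_j^2\ge m$. We estimate $\mathbb P(E)$ in two ways.

First, condition on $A$ and $z_1,\dots,z_{j-1}$. Then $\sigma_j^2$ is chi-squared with $N\ge(d-m)/2\ge4d/9\ge4m$ degrees of freedom. By Chernoff's bound, it is below $N/4$ with probability at most $e^{-N/4}\le e^{-d/9}$. Therefore,

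$$\mathbb P(E\mid A)\ge\big(Y(A)-e^{-d/9}\big)_+^\ell .$$

Second, condition on $z_1,\dots,z_\ell$ with all $\sigma_j^2\ge m$. Given $Az_1,\dots,Az_{j-1}$, the vector $Az_j+v$ is Gaussian with covariance $\sigma_j^2I_m$. The blur in (10) is a difference of two i.i.d. vectors of squared norm at most $m$. By Lemma 6 with $h=w(z_j,\cdot)$, the vector $z_j$ is exposed with conditional probability at most $5\sqrt\beta$. Hence $\mathbb P(E)\le(5\sqrt\beta)^\ell$.

We combine the two estimates by Markov's inequality. For large $H$,

$$\mathbb P\big(Y(A)>e^{-d/9}+\beta^{1/4}\big)\le(5\beta^{1/4})^\ell\le e^{-\ell H/128}\le e^{-dH/288}.$$

Since $H\le d$, we have $e^{-d/9}+\beta^{1/4}\le2e^{-H/64}$. There are at most $2^{D+m}\le2^{dH/300+d}$ pairs $(w,v)$. For large $H$, the union bound over them is at most $0.01$. ∎

**Lemma 8.** *There is a universal constant $C_1$ such that $\chi^2(f_\Delta\,\|\,f_0)\le C_1\Delta^2$ for all $\Delta\le1/2$.*

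*Proof.* The function $f_0$ is the density of a sum of four uniform variables on $[-1/4,1/4]$. It is continuously differentiable, positive on $(-1,1)$, zero elsewhere, and proportional to $(1-|x|)^3$ for $1/2\le|x|\le1$. Therefore,

$$c(1-|x|)_+^3\le f_0(x)\le C(1-|x|)_+^3,\qquad|f_0'(x)|\le C(1-|x|)_+^2 .$$

By (10), $f_\Delta(x)=f_0(x')/(1-\Delta)$ with $x'=(x-\Delta)/(1-\Delta)$. This density is also supported in $[-1,1]$.

Fix $x\in(-1,1)$. Then $0\le x-x'\le4\Delta$, and every $t\in[x',x]$ satisfies $1-|t|\le2(1-|x|)$. Indeed, for $x<0$ we have $|t|\ge|x|$, and for $x\ge0$ we have $1-|t|\le1-x'=(1-x)/(1-\Delta)$. By the mean value theorem,

$$|f_\Delta(x)-f_0(x)|\le2|f_0(x')-f_0(x)|+2\Delta f_0(x)\le C\Delta(1-|x|)^2 .$$

Hence $\int(f_\Delta-f_0)^2/f_0\le C\Delta^2\int_{-1}^1(1-|x|)\,\mathrm dx=C\Delta^2$. ∎

**Lemma 9.** *In Theorems 2 and 3, every real parameter of a query can be encoded with $O(\log(BdKn))$ bits, at an additive cost of at most $6$ in the regret.*

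*Proof.* The parameters are the $d$ entries of $\psi$ in (2), or the $(8J+1)(d+1)$ entries of $(W,s)$ in (3). The agent keeps their exact values, and clips and rounds them only when it makes a query.

By Chebyshev's inequality, $\max_k|\varepsilon_k|\le n$ with probability at least $1-1/n$. As long as the noise obeys this bound, all parameters are bounded by a fixed polynomial in $B$, $d$, and $n$, and we clip at this level. In this range, $\log w(\theta)$ is polynomially Lipschitz in the parameters, uniformly over $\|\theta\|\le B$. So $O(\log(BdKn))$ bits per parameter change $\log w$ by at most $1/(Kn^4)$ on $\Theta$, and change $p_w$ by at most $2/(Kn^4)$ in total variation.

There are $Kn^3$ queries. The rounded and exact runs can therefore be coupled to agree with probability at least $1-3/n$. The regret of any run is at most $2n$, which proves the claim. ∎
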